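\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
An Adaptive Human Pilot Model with Small Delay: A Short Stability Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Tohidi and Yildiz for their adaptive human pilot model. Under matching conditions, with a bounded reference and a delay below a threshold that depends on the size of the data, the closed loop signals are bounded (the distributed gains in $L^2$) and the tracking error tends to zero. The proof consists of a supremum bound on the pilot command and one integral estimate for the energy of the delay-free loop. It needs no Lyapunov-Krasovskii functional, no growth lemma for the command, and no propagation of bounds from one delay interval to the next. We make explicit the usual conditions on the projection, including the correct initial sign of the feedforward gain, and show that the sign condition cannot be dropped.
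\end{abstract}

\section{INTRODUCTION}

A pilot reacts with a delay and changes strategy when the vehicle changes. A model intended for human-in-the-loop analysis should have both features. The crossover model \cite{McR67} describes the loop that a trained pilot settles on, and rules based on expert knowledge have been used to describe the adaptation itself \cite{Hess09}. Tohidi and Yildiz \cite{TY19,TY} instead represent the pilot as a model reference adaptive controller with a predictor. Their main theorem states that, for a sufficiently small delay, the loop stays bounded and asymptotically follows a crossover reference model.

The analysis behind this theorem comes from adaptive control of time-delay systems. Predictor feedback \cite{MO79} is combined with adaptation in \cite{OL88}, \cite{NA03} and \cite{YAKY10}. The proof in \cite{TY} follows \cite{YAKY10}, and these two papers are the closest to ours. That proof differentiates a Lyapunov-Krasovskii functional with seven terms, three of which are multiple integrals. The derivative is known to be nonpositive only while the state and the command are small relative to $1/\sqrt{\tau}$, where $\tau$ is the delay. Keeping them so takes an exponential growth lemma from \cite{YAKY10}, a second bound on the command that involves the plant, and an induction over delay intervals. The last three of the four steps are summarized in \cite{TY} with a reference to \cite{YAKY10}.

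Related results concern other controllers. The pilot model in \cite{HY22} has a saturated command and projection on all of its adaptive parameters, and it is also analyzed with a Lyapunov-Krasovskii functional. Delay margins for a standard adaptive controller with projection are obtained in \cite{Hus17}, and unknown delays are treated in \cite{BK09}. We are not aware of an earlier proof of the theorem in \cite{TY} that avoids the functional and the induction.

In this paper, we prove that theorem for the same controller and the same adaptive laws. The main observation is that the distributed term of the command acts on a window of length $\tau$. Hence, while its kernel is bounded in $L^2$, its gain in the supremum norm is $O(\sqrt{\tau})$. This bounds the command over a time interval of any length in a single step. It then suffices to show that the energy $V$ of the delay-free loop satisfies $V(T)\le V(\tau)+V(T)/2$ up to a first exit time $T$.

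The remaining ingredients are known. The error model is that of \cite{TY}, although we derive it more directly. The quadratic energy and the adaptation of the inverse gain are classical \cite{NarAnn}. Writing a delayed parameter difference as the integral of the update law is taken from \cite{NA03,YAKY10,TY}. First exit times and small-gain estimates are standard tools. Apart from basic facts about differential equations, the only result that we quote is Barbalat's lemma.

Section \ref{sec:prob} describes the system. Section \ref{sec:human} presents the pilot model, the theorem and its proof. Section \ref{sec:disc} compares the hypotheses with those of \cite{TY}, and Section \ref{sec:sum} summarizes the paper. Equation numbers quoted from \cite{TY} refer to its arXiv version.

\section{PROBLEM STATEMENT}\label{sec:prob}

The neuromuscular system and the plant together are described, for $t\ge0$, by
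\begin{equation}\label{plant}
\dot x(t)=Ax(t)+Bu(t-\tau),
\end{equation}
where $x\in\mathbb{R}^n$ is the aggregate state, $u\in\mathbb{R}$ is the pilot's command, and $\tau\ge0$ is known. The matrices $A$ and $B$ are unknown. In \cite{TY}, $x$, $A$ and $B$ carry the subscript $hp$. The crossover reference model is
\begin{equation}\label{model}
\dot x_m(t)=A_mx_m(t)+B_mr(t-\tau),
\end{equation}
where $r$ is a bounded scalar reference and $A_m$ is Hurwitz. We fix symmetric positive definite matrices $P$ and $Q$ with $A_m^TP+PA_m=-Q$. All of these matrices are held fixed as $\tau$ varies.

\begin{assumption}\label{as:match}
For some scalar $K_r^*\neq0$ and some row vector $K_x^*$,
\begin{equation}\label{match}
A+BK_r^*K_x^*=A_m,\qquad BK_r^*=B_m.
\end{equation}
\end{assumption}

We write
\begin{equation}
e=x-x_m,\qquad \varepsilon=e^TPB_m,
\end{equation}
and fix $q>0$ with $q\|PB_m\|^2\le\lambda_{min}(Q)$, so that
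\begin{equation}\label{q}
q\,\varepsilon^2\le e^TQe.
\end{equation}
The task is to show that the pilot model below drives $e$ to zero with bounded signals. The reference and the initial histories are taken to be measurable, and differential equations hold almost everywhere.

\section{HUMAN PILOT CONTROL DECISION COMMAND}\label{sec:human}

\subsection{The command and the adaptive laws}

For $t\ge0$, the command of \cite{TY} is
\begin{equation}\label{control}
\begin{aligned}
u(t)=K_r(t)\Big(&\theta_1(t)x(t)+r(t)\\
&+\int_{-\tau}^0\lambda_1(t,\eta)u(t+\eta)\,d\eta\Big).
\end{aligned}
\end{equation}
Its feedback gains are $\theta_x=K_r\theta_1$ and $\lambda=K_r\lambda_1$, and the adaptive laws are
\begin{align}
\dot\theta_1^T(t)&=-\varepsilon(t)x(t-\tau),\label{law1}\\
\dot\lambda_1(t,\eta)&=-\varepsilon(t)u(t+\eta-\tau),\label{law2}\\
\dot K_r(t)&=\mathrm{Proj}\big(K_r(t),-K_r^2(t)\varepsilon(t)u(t-\tau)\big).\label{law3}
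\end{align}
Here Proj is the standard projection operator \cite{PP92,LW13}. For a scalar parameter it reads
\begin{equation}\label{proj}
\mathrm{Proj}(k,y)=
\begin{cases}
(1-f(k))y, & f(k)>0,\ yf'(k)>0,\\
y, & \text{otherwise},
\end{cases}
\end{equation}
where $f$ is convex and continuously differentiable, and $\{f\le1\}\subset[-K_{max},K_{max}]$.

\begin{assumption}\label{as:proj}
$f(K_r^*)\le0$, $f(K_r(0))\le1$ and $K_r(0)K_r^*>0$.
\end{assumption}

By (\ref{proj}), $f(K_r)$ cannot increase while $f(K_r)\ge1$. Hence $f(K_r)\le1$ and $|K_r|\le K_{max}$ at all times, and (\ref{law3}) takes the form
\begin{equation}\label{sigma}
\dot K_r=-\sigma K_r^2\,\varepsilon\, u(t-\tau),\qquad \sigma(t)\in[0,1].
\end{equation}
Since $\dot K_r$ is a locally bounded multiple of $K_r$, the gain never vanishes and keeps its initial sign.

\begin{remark}\label{rem:exist}
For $\tau>0$, the method of steps gives a unique solution on $[0,\infty)$, with $u$ locally bounded. Indeed, on each interval of length $\tau$ the delayed terms in (\ref{plant}), (\ref{model}) and (\ref{law1})--(\ref{law3}) are known. These equations determine in turn $x$, $x_m$, $\theta_1$, $\lambda_1$ and $K_r$, since Proj is locally Lipschitz and $|K_r|\le K_{max}$. Then (\ref{control}) is a linear Volterra equation for $u$. It is a contraction in the supremum norm on successive subintervals of length $\delta$ once $K_{max}\sqrt{\delta}\sup_t\|\lambda_1(t,\cdot)\|_{L^2}<1$, the supremum being over the current interval. For $\tau=0$, the loop is an ordinary differential equation whose solution continues as long as it is bounded.
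\end{remark}

\subsection{Error dynamics}

We collect the signals and the parameters in the Hilbert space $\mathbb{R}^n\times L^2(-\tau,0)\times\mathbb{R}$, with its usual inner product:
\begin{equation}
\begin{aligned}
\omega(t)&=\big(x(t),\ u(t+\cdot),\ u(t)\big),\\
\Theta(t)&=\big(\theta_1^T(t),\ \lambda_1(t,\cdot),\ -1/K_r(t)\big),\\
\Theta^*&=\big(\theta_1^{*T},\ \lambda_1^*,\ -1/K_r^*\big),
\end{aligned}
\end{equation}
where $\theta_1^*=K_x^*\exp(A\tau)$ and $\lambda_1^*(\eta)=K_x^*\exp(-A\eta)B$. The components of $\tilde\Theta=\Theta-\Theta^*$ are the parameter errors $\tilde\theta_1^T$, $\tilde\lambda_1$ and $\Phi=1/K_r^*-1/K_r$ of \cite{TY}.

For $t\ge0$, the command (\ref{control}) and the variation of constants formula for (\ref{plant}) state, respectively, that
\begin{equation}\label{two}
\begin{aligned}
\langle\Theta(t),\omega(t)\rangle&=-r(t),\\
\langle\Theta^*,\omega(t)\rangle&=K_x^*x(t+\tau)-u(t)/K_r^*.
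\end{aligned}
\end{equation}
By (\ref{plant})--(\ref{match}),
\[
\dot e=A_me+B_m\big(u(t-\tau)/K_r^*-K_x^*x(t)-r(t-\tau)\big).
\]
Subtracting the two identities (\ref{two}) at time $t-\tau$ therefore gives, for $t\ge\tau$,
\begin{equation}\label{error}
\dot e(t)=A_me(t)+B_m\langle\tilde\Theta(t-\tau),\omega(t-\tau)\rangle.
\end{equation}

The adaptive laws imply, for $t\ge0$,
\begin{align}
\|\dot\Theta(t)\|&\le|\varepsilon(t)|\,\|\omega(t-\tau)\|,\label{speed}\\
\langle\tilde\Theta(t),\dot\Theta(t)\rangle&\le-\varepsilon(t)\langle\tilde\Theta(t),\omega(t-\tau)\rangle.\label{descent}
\end{align}
To see this, note that $\dot\Theta=-\varepsilon\,\omega(t-\tau)$ when the projection is inactive, so that both are equalities. When it is active, only the last component changes, becoming $\dot\Phi=-\sigma\varepsilon u(t-\tau)$ by (\ref{sigma}). This gives (\ref{speed}). Moreover, convexity then yields
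\[
f'(K_r)(K_r-K_r^*)\ge f(K_r)-f(K_r^*)>0.
\]
Thus $-\varepsilon u(t-\tau)$, $f'(K_r)$ and $\Phi=(K_r-K_r^*)/(K_rK_r^*)$ all have the same sign. Hence $\Phi\dot\Phi\le-\varepsilon u(t-\tau)\Phi$, which gives (\ref{descent}).

\subsection{Stability analysis}

\begin{theorem}\label{thm}
Let Assumption \ref{as:match} hold and let $\rho>0$ be arbitrary. There is a $\tau^*>0$, depending only on $\rho$, $K_{max}$ and the fixed data of Section \ref{sec:prob}, with the following property. Suppose that $\tau\in[0,\tau^*]$, that Assumption \ref{as:proj} holds, and that each of
\begin{equation}\label{data}
\begin{gathered}
\|\tilde\Theta(0)\|,\qquad \|x_m(0)\|,\qquad \sup_{[-\tau,\infty)}|r|,\\
\sup_{[-\tau,0]}\|x\|,\qquad \sup_{[-2\tau,0)}|u|
\end{gathered}
\end{equation}
is at most $\rho$. Then the solution of (\ref{plant}), (\ref{model}), (\ref{control})--(\ref{law3}) exists on $[0,\infty)$. The signals $x$, $x_m$, $u$, $\theta_1$, $\theta_x$, $K_r$, $1/K_r$ and $\Phi$ are bounded, the kernels $\lambda_1(t,\cdot)$ and $\lambda(t,\cdot)$ are bounded in $L^2(-\tau,0)$, and $x(t)-x_m(t)\to0$ as $t\to\infty$.
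\end{theorem}

\begin{proof}
Let $\tau\le1$. A \emph{constant} is a number that depends only on $\rho$, $K_{max}$ and the fixed data, and in particular not on $\tau$ or on time. Both $\|\Theta^*\|$ and, since $A_m$ is Hurwitz, $\|x_m(t)\|$ are bounded by constants. Define the continuous function
\begin{equation}\label{V}
V(t)=e^T(t)Pe(t)+\|\tilde\Theta(t)\|^2+\int_0^te^TQe\,ds.
\end{equation}

\noindent\textbf{Step 1} (The initial interval.) For $0\le t<\tau$, the delayed signals are initial data, so $|u(t-\tau)|\le\rho$ and $\|\omega(t-\tau)\|\le\sqrt3\rho$. By (\ref{plant}), $\|x\|\le\exp(\|A\|)(1+\|B\|)\rho$ on $[0,\tau]$. Hence $e$ and $\varepsilon$, and then $\tilde\Theta$ by (\ref{speed}), are bounded there by constants. Thus there is a constant $L$ with
\begin{equation}\label{L}
V(t)<L,\qquad t\in[0,\tau].
\end{equation}

By (\ref{V}), there is a constant $N\ge\rho$ such that $V(t)\le2L$ implies that $\|x(t)\|$, $\|\theta_1(t)\|$ and $\|\lambda_1(t,\cdot)\|_{L^2}$ are at most $N$. Set
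\begin{equation}\label{taustar}
\begin{gathered}
U=\max\{\rho,\,2K_{max}(N^2+\rho)\},\\
M=\sqrt{N^2+2U^2},\\
\tau^*=\min\Big\{1,\ \frac{1}{4K_{max}^2N^2},\ \frac{q}{4M^2}\Big\},
\end{gathered}
\end{equation}
and let $\tau\le\tau^*$ from now on.

\noindent\textbf{Step 2} (A bound on $V$ bounds the command.) Suppose that $V\le2L$ on $[0,T]$, and let $S=\sup_{[-2\tau,T]}|u|$, which is finite. For $t\in[0,T]$, the Cauchy-Schwarz inequality applied to (\ref{control}) gives
\begin{equation}\label{sup}
|u(t)|\le K_{max}\big(N^2+\rho+N\sqrt{\tau}\,S\big)\le\frac{U+S}{2}.
\end{equation}
For $t\in[-2\tau,0)$, we also have $|u(t)|\le\min\{U,S\}\le(U+S)/2$. Taking the supremum yields $S\le U$, and therefore
\begin{equation}\label{M}
\|\omega(t)\|\le M,\qquad t\in[-\tau,T].
\end{equation}

\noindent\textbf{Step 3} ($V$ never reaches $2L$.) Suppose that it does, and let $T$ be the first such time. Then $T>\tau$ by (\ref{L}), and (\ref{M}) holds. On $[\tau,T]$, we use (\ref{error}) and (\ref{descent}), and then (\ref{speed}) and (\ref{M}), to obtain
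\begin{equation}\label{Vdot}
\begin{aligned}
\dot V(t)&\le2\varepsilon(t)\langle\Theta(t-\tau)-\Theta(t),\omega(t-\tau)\rangle\\
&\le2M^2|\varepsilon(t)|\int_{t-\tau}^t|\varepsilon(s)|\,ds\\
&\le M^2\int_{t-\tau}^t\big(\varepsilon^2(t)+\varepsilon^2(s)\big)\,ds.
\end{aligned}
\end{equation}
Integrate over $[\tau,T]$. Each $s\in[0,T]$ lies in $[t-\tau,t]$ for a set of times $t$ of length at most $\tau$. Together with (\ref{q}), (\ref{V}) and (\ref{taustar}), this gives
\begin{equation}\label{half}
\begin{aligned}
V(T)-V(\tau)&\le2\tau M^2\int_0^T\varepsilon^2\,ds\\
&\le\frac{2\tau M^2}{q}V(T)\le\frac{V(T)}{2}.
\end{aligned}
\end{equation}
Hence $V(T)\le2V(\tau)<2L$, a contradiction.

\noindent\textbf{Step 4} (Conclusion.) We have $V<2L$ wherever the solution is defined, so it is defined on $[0,\infty)$ by Remark \ref{rem:exist}. All the stated bounds follow from (\ref{V}), (\ref{M}) and $|K_r|\le K_{max}$. By (\ref{V}), $e^TQe$ is integrable on $[0,\infty)$. It is also Lipschitz, because $e$ is bounded and, by (\ref{plant}) and (\ref{model}), so is $\dot e$. Barbalat's lemma \cite[Lemma 8.2]{Kha02} states that a uniformly continuous function whose integral over $[0,\infty)$ converges tends to zero. Therefore $e(t)\to0$.
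\end{proof}

\begin{remark}
The integration leading to (\ref{half}) does the work of the multiple integrals in the functional of \cite{TY}, and the condition $4\tau M^2\le q$ corresponds to inequality (40) there. The larger saving comes from (\ref{sup}). Its bound does not grow with $T$, so it replaces Lemma 1, Steps 2--4 and the induction of \cite{TY}.
\end{remark}

\section{DISCUSSION OF THE HYPOTHESES}\label{sec:disc}

\subsection{Relation to the original statement}

Since $\rho$ is arbitrary, Theorem \ref{thm} covers any given bounded initial conditions and any bounded reference, as does \cite[Theorem 1]{TY}. One threshold serves all data of a given size. The histories of $x$ and $u$ need not satisfy the loop equations. The parameter histories before time zero and the controllability assumption of \cite{TY} are not used. The kernels are bounded in $L^2(-\tau,0)$, which is also the sense in which they are bounded in \cite[(52)--(53)]{TY}.

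As in \cite{TY}, the threshold is only sufficient. We do not claim that (\ref{taustar}) reaches the delay of $0.3$ s used in the experiments there.

\subsection{The conditions on the projection}

Assumption \ref{as:proj} is not displayed in \cite{TY}. Its first two conditions are the usual requirements for using (\ref{proj}). The sign condition does not appear there because the Lyapunov computation uses $\dot\Phi=-\varepsilon u(t-\tau)$, which agrees with (\ref{law3}) only while the projection is inactive. Along any solution for which this identity and $|K_r|\le K_{max}$ hold throughout, (\ref{speed}) and (\ref{descent}) are equalities, and our proof applies without Assumption \ref{as:proj}. For the projected law in general, the sign condition cannot be omitted, as the next example shows.

Let $n=1$, $A=B=B_m=P=1$, $A_m=-1$, $Q=2$ and $f(k)=k^2-4$, so that $K_r^*=1$ and $K_x^*=-2$. Let $\tau>0$ be arbitrary. Take $r$, $x_m(0)$, $\theta_1(0)$, $\lambda_1(0,\cdot)$ and the history of $u$ to be zero. Let $x(t)=\exp(t)$ on $[-\tau,0]$ and $K_r(0)=-1$. Then (\ref{data}) is bounded by $\rho=2$, and only the sign condition in Assumption \ref{as:proj} fails. We have $\varepsilon=x$, and $K_r$ stays negative by (\ref{sigma}).

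Suppose that $u\ge0$ before time $j\tau$, which is true for $j=0$. Up to time $(j+1)\tau$, (\ref{plant}) gives $x(t)\ge\exp(t)$, and (\ref{law1})--(\ref{law2}) give $\theta_1\le0$ and $\lambda_1\le0$. The Volterra equation (\ref{control}) then has a nonnegative kernel and nonnegative forcing, so successive approximation gives $u\ge0$ before time $(j+1)\tau$. Hence $x(t)\ge\exp(t)$ for all $t\ge0$, however small $\tau$ is.

\section{SUMMARY}\label{sec:sum}

The small-delay stability theorem for the adaptive pilot model of Tohidi and Yildiz is proved from two estimates, under the matching and projection conditions. While the delay-free energy stays below a fixed level, the command is bounded because its distributed term has gain at most one half. While the command is bounded, the delay contributes at most half of the energy, so that level is never reached. Barbalat's lemma then gives asymptotic tracking.

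\end{document}
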